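\documentclass[letterpaper,journal,onecolumn,12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\sg}[2]{\left\lceil #1\right\rfloor^{#2}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\tr}{tr}

\title{The exact limit of homogeneous MIMO Super-Twisting control under a constant uncertain control matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the compact sets of constant, regular control matrices that one homogeneous controller can stabilize in a MIMO integrator plant. The criterion is a homotopy condition on the input--velocity pairs that the plant can produce. If it fails, no time-invariant homogeneous controller with equal weights on the plant states stabilizes the whole set, whatever its order and degree, and even if it is discontinuous. If it holds, a Super-Twisting controller with additional states achieves finite-time stability, with a continuous control signal, under perturbations of known Lipschitz constant. For a camera with unknown axis gains in $[1,\kappa]$, a misalignment bound $\bar\theta$ can be tolerated if and only if $\bar\theta<225^\circ-\arctan\kappa$. This is $135^\circ$ beyond the M-matrix condition of Garc\'ia-Mathey and Moreno. Any three matrices with determinants of the same sign can be stabilized together, but four explicit matrices of determinant one cannot.
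\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{xact} rejection of Lipschitz perturbations with a continuous control signal is the distinctive property of the Super-Twisting algorithm \cite{Lev93,Lev98,MorOso12}. Its finite-time convergence and its gain scaling rules both come from homogeneity. In the scalar case the designer needs bounds on the control coefficient and its sign. In the MIMO case it is not clear what takes the place of the sign.

The available answers are sufficient conditions. The unit-vector algorithm of \cite{NagEdw14} assumes a known control matrix. It was extended in \cite{VidNun16} to uncertain symmetric positive definite matrices, and its fragility without symmetry was studied in \cite{KeiNun19}. Time- and state-dependent matrices with positive definite symmetric part are treated in \cite{MorRio22}. Full gain matrices for convex polytopes are obtained from LMIs in \cite{GerNun24}, and with less conservatism in \cite{NunHsu26}.

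Garc\'ia-Mathey and Moreno \cite{GarMor22} consider a control matrix with an unknown constant left factor $\Upsilon$. They propose a family of homogeneous controllers, ranging from a linear PI law to a Super-Twisting law, and ask that the bounds on the entries of $\Upsilon$ form an M-matrix. For an uncalibrated camera their condition admits misalignments below $45^\circ$, against the $19.6^\circ$ they report for \cite{KeiNun19}. Conditions based on a positive definite symmetric part or on convexity stop at $90^\circ$, where two of the admissible matrices become opposite.

In this paper we find how far the uncertainty set in \cite{GarMor22} can be enlarged if homogeneity is kept and the order of the controller is free. We give a necessary and sufficient condition, and we evaluate it exactly for the camera and for small finite sets.

The necessity proof starts from a known fact: a stable homogeneous system has no outward invariant ray. Sepulchre and Aeyels \cite{SepAey96a,SepAey96b} developed obstructions of this kind for a single known plant. Their linear analogue is the real-axis obstruction in simultaneous stabilization \cite{Blo94}. Homotopy conditions for stability go back to \cite{KraZab84,Cor90}, and \cite{Kva25} gives a version for parametrized families of vector fields. That version excludes no set that can be contracted to a point among the regular matrices, whereas our condition does exclude such sets. The main step of this paper is the converse, namely that outward rays are the \emph{only} obstacle. Its proof uses a standard gradient estimator with leakage \cite{IoaSun96}, excited by a dither that depends on the direction of the state instead of on time.

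\subsection{Notation and preliminaries}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $\mathbb{S}$ for the unit sphere of the space at hand. A regular matrix is an invertible one. The signed power $\sg{x}{d}=|x|^d\,\mathrm{sign}(x)$ acts on vectors element-wise. For $\Upsilon\in\R^{m\times m}$ we put $T_\Upsilon=\diag(\Upsilon,I)$, with an identity block of the size required by the context.

Given weights $r_i>0$, let $\Delta_\varrho=\diag(\varrho^{r_i})$ for $\varrho>0$. A function $V$ is homogeneous of degree $d$ if $V(\Delta_\varrho Z)=\varrho^dV(Z)$. A possibly set-valued field $f$ is homogeneous of degree $l$ if $f(\Delta_\varrho Z)=\varrho^l\Delta_\varrho f(Z)$. A map is \emph{conic} if $f(\varrho Z)=\varrho f(Z)$ for all $\varrho>0$.

Set-valued fields are always upper semicontinuous with nonempty compact convex values. Discontinuous equations are understood in the sense of Filippov, and stability refers to all solutions.

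A continuous map from a closed cone to a Euclidean space is \emph{nonsingular} if it vanishes exactly at the origin. We write $f\simeq g$ if $f$ and $g$ are joined by a homotopy of nonsingular maps.

\section{Problem formulation and solution}

The plant of \cite{GarMor22} is $\dot x=\Upsilon G_0(t,x)\bar u+\delta(t)$, with $G_0$ known, continuous and regular. As in the gain design of that paper, we set $\bar u=G_0^{-1}u$ and study the law that generates $u$. The plant becomes
\begin{equation}
\dot x=\Upsilon u+\delta(t),\qquad x,u\in\R^m,\qquad \Upsilon\in\U. \label{eq:plant}
\end{equation}
Here $\Upsilon$ is constant and unknown, and $\U$ is a known nonempty compact set of regular matrices. The perturbation $\delta$ is Lipschitz, with $|\dot\delta|\le C$. Only $x$ is measured.

\subsection{The class of controllers}

A \emph{homogeneous controller} is a time-invariant system
\begin{equation}
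(u,\dot\xi)\in\mathcal{C}(x,\xi) \label{eq:ctrl}
\end{equation}
with a state $\xi$ of any finite dimension, possibly zero, such that $\mathcal{C}$ is a homogeneous field. The degree and the weights of $\xi$ are arbitrary. The components of $x$ share one weight $r_0$, so that the unperturbed closed loop
\begin{equation}
\dot Z\in T_\Upsilon\,\mathcal{C}(Z),\qquad Z=(x,\xi), \label{eq:loop}
\end{equation}
is homogeneous for every $\Upsilon$.

This class contains all proper finite-dimensional linear time-invariant controllers and the homogeneous unit-vector Super-Twisting algorithm. It also contains the laws of \cite{GarMor22},
\begin{equation}
u=-\mathcal{K}\sg{x}{\frac{1}{1-l}}+\mathbb{B}v,\qquad
\dot v=-K_I\sg{x}{\frac{1+l}{1-l}},\qquad l\in[-1,0], \label{eq:GM}
\end{equation}
with arbitrary constant full gain matrices.

The controllers that we construct have the \emph{integral form}
\begin{equation}
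u=v,\qquad (\dot v,\dot x_c)\in\mathcal{C}_I(x,x_c). \label{eq:int}
\end{equation}
Their control signal is continuous in time. For them the closed-loop state is $(x,x_I,x_c)$, with $x_I=v+\Upsilon^{-1}\delta$.

\subsection{Existence conditions for the controller}

The relevant object is the closed cone of possible input--velocity pairs,
\[
\mathcal{R}=\{(u,y): y=\Upsilon u\text{ for some }\Upsilon\in\U\},\qquad \Sigma=\mathcal{R}\cap\mathbb{S}.
\]
On $\mathcal{R}$ we have $u=0$ if and only if $y=0$. Two matrices that respond equally to an input give the same point of $\mathcal{R}$.

\begin{defn}
The set $\U$ is \emph{unlinked} if there are a regular matrix $Q$ and an integer $n\ge0$ such that
\begin{equation}
(Qu,\xi)\simeq(y,\xi) \label{eq:unl}
\end{equation}
as maps of $(u,y,\xi)\in\mathcal{R}\times\R^n$ into $\R^{m+n}$.
\end{defn}

\begin{thm}\label{thm:main}
Consider \eqref{eq:plant} with $\U$ a nonempty compact set of regular matrices.

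(a) Suppose that $\U$ is not unlinked. Then for every homogeneous controller \eqref{eq:ctrl} there is $\Upsilon\in\U$ such that the origin of \eqref{eq:loop} is not asymptotically stable. More precisely, there are nonzero solutions that start arbitrarily close to the origin and whose norm never decreases.

(b) Suppose that $\U$ is unlinked, and let $l\in[-1,0]$ and $C\ge0$ be given. Then there is a homogeneous controller of degree $l$ and of the form \eqref{eq:int} such that, for every $\Upsilon\in\U$, the origin $(x,x_I,x_c)=0$ is globally
\begin{enumerate}
\item finite-time stable, if $l=-1$;
\item finite-time stable, if $l\in(-1,0)$ and $C=0$;
\item exponentially stable, if $l=0$ and $C=0$.
\end{enumerate}
For $l\in(-1,0]$ the closed loop is also input-to-state stable (ISS) with respect to $\dot\delta$.
\end{thm}

The following tests decide the condition in many cases.

\begin{prop}\label{prop:tests}
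Let $\U$ be a nonempty compact set of regular matrices.
\begin{enumerate}
\item If there is a regular $Q$ such that no $Q^{-1}\Upsilon$, $\Upsilon\in\U$, has a negative real eigenvalue, then $\U$ is unlinked. This holds in particular if the convex hull of $\U$ contains only regular matrices.
\item If $\U$ is unlinked, its determinants have one sign. If they are positive, one can take $Q=I$ in \eqref{eq:unl}.
\item Let $m=2$, let all determinants be positive, and identify $\R^2$ with $\mathbb{C}$. Then $\U$ is unlinked if and only if $\arg(y/u)$ has a continuous real-valued branch on $\Sigma$.
\item Any set of at most three matrices whose determinants have the same sign is unlinked.
\end{enumerate}
\end{prop}

Theorem \ref{thm:main} and Proposition \ref{prop:tests} are proved in Section \ref{sec:analysis}.

\subsection{Discussion of the results}

Part (b) gives the stability properties listed in \cite[Theorem 1]{GarMor22}, and by part (a) its hypothesis cannot be weakened. The M-matrix intervals of \cite{GarMor22} are convex sets of regular matrices, so they fall under item 1 of Proposition \ref{prop:tests}. So does every compact set of positive stable matrices.

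Part (b) is an existence result. The controller has $m^2+6m+n$ states, with $n$ as in \eqref{eq:unl}, and several of its gains are only shown to work when large enough. We do not claim that the $m$-state law \eqref{eq:GM} reaches the same limit. Unlike \cite{MorRio22}, we need $\Upsilon$ to be constant.

Part (a) concerns homogeneous time-invariant control in continuous time. It does not apply to universal adaptive schemes \cite{ByrWil84}, in which the controller state need not return to the origin. It also contrasts with discrete time, where nonlinear dynamic state feedback handles every compact set of stabilizable linear plants \cite{ShaHei26}.

\section{Examples}

\subsection{The uncalibrated camera}

Let $R(\theta)$ be the counterclockwise rotation by $\theta$. For $\kappa\ge1$ and $\bar\theta\ge0$ put
\[
\U_{\bar\theta,\kappa}=\{S\,R(\theta):\ |\theta|\le\bar\theta,\ S=\diag(s_1,s_2),\ 1\le s_1,s_2\le\kappa\}.
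\]
The case $\kappa=1$ is the example of \cite{KeiNun19,GarMor22}. For $\kappa>1$ the gains of the two image axes are also unknown. The M-matrix condition requires $\bar\theta<90^\circ$ and $\cos\bar\theta>\kappa\sin\bar\theta$, that is, $\bar\theta<90^\circ-\arctan\kappa$.

\begin{cor}\label{cor:camera}
The set $\U_{\bar\theta,\kappa}$ is unlinked, and hence stabilizable by one homogeneous controller, if and only if
\begin{equation}
\bar\theta<225^\circ-\arctan\kappa. \label{eq:camera}
\end{equation}
\end{cor}

\begin{proof}
Let $\gamma=2\arctan\kappa-\pi/2$, so that \eqref{eq:camera} reads $2\bar\theta+\gamma<2\pi$. The triples $(\theta,S,u)$ with $|u|=1$ form a compact connected space, which maps onto $\Sigma$ after normalization. Put $p=R(\theta)u$ and $y=Sp$. On this space
\[
\alpha=\theta+\angle(p,y)
\]
is a continuous branch of $\arg(y/u)$, where the signed angle $\angle(p,y)$ lies in $(-\pi/2,\pi/2)$. Every other branch differs from $\alpha$ by a constant. Hence a branch exists on $\Sigma$ if and only if $\alpha=\alpha'$ for any two triples $(\theta,S,u)$ and $(\theta',S',u)$ that give the same $y$.

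For such triples $Sp=S'p'=y$. The vectors $p$, $p'$ and $y$ lie in one closed quadrant, so
\[
\alpha-\alpha'=\theta-\theta'+\angle(p,p')\in2\pi\mathbb{Z}.
\]
The slopes of $p$ and $p'$ differ by a factor of at most $\kappa^2$. Therefore
\[
|\angle(p,p')|\le\max_{t>0}\,\bigl(\arctan(\kappa^2t)-\arctan t\bigr)=\gamma,
\]
the maximum being attained at $t=1/\kappa$. If $2\bar\theta+\gamma<2\pi$, this forces $\alpha=\alpha'$.

Otherwise $\theta=-\theta'=\pi-\gamma/2$ is admissible. Let $p$ and $p'$ be the unit vectors along $(\kappa,1)$ and $(1,\kappa)$, and let $S=\diag(1,\kappa)$ and $S'=\diag(\kappa,1)$. Then $Sp=S'p'$ and $R(-\theta)p=R(-\theta')p'$, while $\alpha-\alpha'=2\pi$. Item 3 of Proposition \ref{prop:tests} completes the proof.
\end{proof}

The limit is $180^\circ$ for $\kappa=1$, about $161.6^\circ$ for $\kappa=2$, and it tends to $135^\circ$ as $\kappa\to\infty$. Between this limit and $180^\circ$ the set $\U_{\bar\theta,\kappa}$ is homeomorphic to a cube, and still no homogeneous controller stabilizes it.

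\subsection{Three matrices and four matrices}

\begin{cor}\label{cor:four}
Let $m\ge2$. Any three regular $m\times m$ matrices with determinants of the same sign admit a common controller as in Theorem \ref{thm:main}(b). There are four matrices of determinant one that no homogeneous controller stabilizes together.
\end{cor}

\begin{proof}
The first claim follows from item 4 of Proposition \ref{prop:tests}. For the second, let $m=2$ and
\[
\Upsilon_0=\begin{bmatrix}2&-1\\1&0\end{bmatrix},\quad
\Upsilon_1=\begin{bmatrix}-2&-1\\1&0\end{bmatrix},\quad
\Upsilon_2=\begin{bmatrix}0&1\\-1&-2\end{bmatrix},\quad
\Upsilon_3=\begin{bmatrix}0&1\\-1&2\end{bmatrix}.
\]
In complex notation $\Upsilon_ju=a_ju+(-1)^j\bar u$, with $a_j=(1+\mathrm{i})\mathrm{i}^j$. The set $\Sigma$ is the union of four circles $\Sigma_j$, one for each matrix.

Suppose that $\arg(y/u)$ has a continuous branch on $\Sigma$. On $\Sigma_j$ we have $|y/u-a_j|=1$ and $|a_j|=\sqrt2$. So the branch stays within $\pi/4$ of one fixed argument $\alpha_j$ of $a_j$. With indices taken modulo $4$, each difference $\Upsilon_{j+1}-\Upsilon_j$ is singular. Thus $\Sigma_j$ meets $\Sigma_{j+1}$, and $|\alpha_{j+1}-\alpha_j|\le\pi/2$. Since $a_{j+1}=\mathrm{i}a_j$, it follows that $\alpha_{j+1}-\alpha_j=\pi/2$. Summing around the cycle gives $0=2\pi$, so the set is not unlinked.

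For $m>2$ use $\diag(\Upsilon_j,I_{m-2})$. A homotopy \eqref{eq:unl} with $Q=I$ for these matrices would be one for the planar set, with $n+m-2$ in place of $n$.
\end{proof}

\section{Stability analysis}\label{sec:analysis}

After three auxiliary lemmas we prove Theorem \ref{thm:main}(a). Part (b) is then obtained in three steps:
(i) the homotopy is turned into a feedback that depends on an estimate of $\Upsilon$;
(ii) a homogeneous estimator is added;
(iii) integral action and the degree $l$ are imposed.

\subsection{Auxiliary results}

\begin{lem}[\cite{Ros92,BerEfi14}]\label{lem:conv}
Let $f$ be a homogeneous field, continuous or set-valued, whose origin is globally asymptotically stable. For every $d>\max_i r_i$ there is a positive definite $C^1$ function $V$, homogeneous of degree $d$, such that $\max_{\varphi\in f(Z)}\nabla V(Z)\cdot\varphi<0$ for $Z\ne0$.
\end{lem}

The inequality needs to be checked only on $\mathbb{S}$. Suppose that $f$ is single-valued, jointly continuous in $Z$ and $\Upsilon$, and satisfies the hypothesis for each $\Upsilon\in\U$ with the same weights and degree. Then one $V$ serves for all nearby $\Upsilon$. Hence $\U$ is a finite union of compact \emph{pieces}, each with a single $V$.

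The next lemma is the usual domination argument (cf.\ \cite[Lemma 3]{GarMor22}), stated for semicontinuous functions.

\begin{lem}\label{lem:dom}
Let $W$ and $W'$ be real upper semicontinuous functions on a compact set. Suppose that $W'\le0$, and that $W<0$ wherever $W'=0$. Then $\max(W+kW')<0$ for all large $k$.
\end{lem}

\begin{proof}
The open sets $\{W+kW'<0\}$ increase with $k>0$ and cover the compact set.
\end{proof}

The dither is the smooth periodic map $\omega:\R^N\to\R^m$ with components
\[
\omega_i(\vartheta)=\frac{1}{\sqrt m}\sum_{j=1}^N2^{-j}\cos(i\vartheta_j),\qquad i=1,\dots,m.
\]
It satisfies $|\omega|\le1$.

\begin{lem}\label{lem:dither}
For all $c\in\R^m\setminus\{0\}$, $\nu\in\R^N\setminus\{0\}$ and $\vartheta\in\R^N$, the function $\tau\mapsto c^T\omega(\vartheta+\tau\nu)$ is not constant on $[0,1]$.
\end{lem}

\begin{proof}
The function equals $\sum_j2^{-j}g(\vartheta_j+\tau\nu_j)$, where $g(t)=m^{-1/2}\sum_ic_i\cos(it)$ has oscillation $o=\max g-\min g>0$. Let $j_0$ be the first index with $\nu_{j_0}\ne0$. The oscillation of the sum over $\tau\in\R$ is at least $o\,(2^{-j_0}-\sum_{j_0<j\le N}2^{-j})>0$. The sum is analytic, so it is not constant on any interval.
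\end{proof}

\subsection{Outward rays: proof of Theorem \ref{thm:main}(a)}

Let $\Lambda=\diag(r_0I_m,\Lambda')$ be the diagonal matrix of weights, and let $l$ be the degree. Suppose that
\begin{equation}
\lambda\Lambda Z\in T_\Upsilon\,\mathcal{C}(Z)\quad\text{for some }Z\in\mathbb{S},\ \lambda\ge0,\ \Upsilon\in\U. \label{eq:ray}
\end{equation}
Then $\Delta_{\varrho(t)}Z$ solves \eqref{eq:loop} whenever $\dot\varrho=\lambda\varrho^{1+l}$ and $\varrho(0)>0$. These are the solutions claimed in (a). It remains to show that $\U$ is unlinked if \eqref{eq:ray} never holds.

In that case, for all $Z=(x,\xi)\in\mathbb{S}$, $(k,h)\in\mathcal{C}(Z)$ and $\tau\in[0,1]$,
\begin{equation}
\bigl((1-\tau)k,\ \tau r_0x,\ (1-\tau)h-\tau\Lambda'\xi\bigr)\notin\mathcal{R}\times\{0\}. \label{eq:avoid}
\end{equation}
Indeed, for $\tau<1$ membership is \eqref{eq:ray} with $\lambda=\tau/(1-\tau)$, and for $\tau=1$ it forces $Z=0$.

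The triples $(Z,k,h)$ with $Z\in\mathbb{S}$ that violate \eqref{eq:avoid} for some $\tau$ form a closed set. This set is disjoint from the compact graph of $\mathcal{C}|_{\mathbb{S}}$. By the approximate selection theorem \cite[Ch.~1]{AubCel84}, every neighborhood of that graph contains the graph of a continuous map on $\mathbb{S}$. So some continuous $f=(k,h)$ satisfies \eqref{eq:avoid} on $\mathbb{S}$. Extend $f$ as a conic map. Since $\mathcal{R}$ is a cone, \eqref{eq:avoid} then holds for all $Z\ne0$.

It follows that the maps
\[
\Gamma_\tau(u,y,Z)=\bigl(u-(1-\tau)k(Z),\ y-\tau r_0x,\ \tau\Lambda'\xi-(1-\tau)h(Z)\bigr),\qquad (u,y)\in\mathcal{R},
\]
are nonsingular. We simplify the two ends of this homotopy.

At $\tau=1$ the first block is $u$, and $u=0$ implies $y=0$. So the term $y$ can be scaled to zero, and $\Gamma_1\simeq(u,-x,\xi)$. At $\tau=0$ the second block is $y$, and in the same way $\Gamma_0\simeq(-k,y,-h)$.

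Now fix $Q\in\U$. By \eqref{eq:avoid}, $\tau\Lambda Z-(1-\tau)T_Qf(Z)\ne0$ for $Z\neq0$. Hence $-f\simeq T_Q^{-1}\Lambda Z\simeq(Q^{-1}x,\xi)$. Altogether
\[
(u,-x,\xi)\simeq(Q^{-1}x,y,\xi).
\]
Multiply the first block by $Q$, and then rotate the first two blocks of the right-hand side continuously through a right angle. This gives
\[
(Qu,-x,\xi)\simeq(x,y,\xi)\simeq(y,-x,\xi).
\]
Changing the sign of the second block yields $(Qu,Z)\simeq(y,Z)$, which is \eqref{eq:unl}. \hfill$\square$

\subsection{A feedback without outward rays}

In this subsection and the next two, $\U$ is unlinked. Replacing $\Upsilon$ by $\Upsilon Q^{-1}$ and $u$ by $Qu$, we may assume $Q=I$. Fix $M\ge1$ with $\|\Upsilon\|\le M$ on $\U$, and let $\mathcal{A}=\{A\in\R^{m\times m}:\|A\|\le4M\}$. The matrix $A$ will be an estimate of $\Upsilon$. Let $N=2m+n$.

\begin{lem}\label{lem:field}
There are a Lipschitz map $F=(F_1,F_2):\mathbb{S}\times\mathcal{A}\to\R^m\times\R^{m+n}$, where $\mathbb{S}\subset\R^N$, and positive definite matrices $P_\Upsilon$, continuous in $\Upsilon$, such that for all $s\in\mathbb{S}$, $A\in\mathcal{A}$ and $\Upsilon\in\U$:
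\begin{enumerate}
\item[(P1)] $s^TP_\Upsilon T_\Upsilon F(s,\Upsilon)<0$;
\item[(P2)] if $(A-\Upsilon)F_1(s,A)=0$, then $T_\Upsilon F(s,A)\ne\lambda s$ for all $\lambda\ge0$.
\end{enumerate}
\end{lem}

Thus a correct estimate stabilizes the plant, and a wrong estimate that explains the present velocity produces no outward ray.

\begin{proof}
By compactness, (P1) and (P2) persist under uniformly small changes of $F$. A continuous $F$ can be approximated by polynomials, so it suffices to construct a continuous one.

Restrict the homotopy \eqref{eq:unl} to the unit sphere, extend it by Tietze's theorem, and then extend it conically. We obtain a continuous family of conic maps $\Phi_\tau:\R^{2m+n}\to\R^{m+n}$, nonsingular on $\mathcal{R}\times\R^n$, with $\Phi_0(u,y,\xi)=(u,\xi)$ and $\Phi_1(u,y,\xi)=(y,\xi)$ everywhere. For $w=(p,\xi)\in\R^{m+n}$ put
\[
\phi^A_\tau(w)=\Phi_\tau(p,Ap,\xi).
\]
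By compactness there are $c\in(0,1]$ and $\rho>0$ such that
\begin{equation}
|\phi^A_\tau(w)|\ge c|w|\quad\text{for all }w\text{ and }\tau,\text{ if }\dist(A,\U)\le\rho. \label{eq:coer}
\end{equation}
Taking $\tau=1$ shows that these matrices $A$ are regular. Let $A^\#$ be a continuous function of $A\in\R^{m\times m}$ that equals $A^{-1}$ on them. For $s=(x,w)\in\mathbb{S}$ define
\[
D_\tau(s,A)=\phi^A_\tau\bigl(w+(A^\#x,0)\bigr)+(x-AA^\#x,\,0).
\]
At $x=0$ this equals $\phi_\tau^A(w)$. By uniform continuity there is $\eta\in(0,1/2)$ such that
\begin{equation}
|D_\tau(s,A)-\phi^A_\tau(w)|<c|w|\quad\text{for }|x|\le2\eta,\ A\in\mathcal{A},\ \tau\in[0,1]. \label{eq:close}
\end{equation}
Let $D(s,A)$ be the value of $D_\tau(s,A)$ at
\[
\tau=\min\bigl\{1,\ \dist(A,\U)/\rho,\ \max\{0,|x|/\eta-1\}\bigr\},
\]
and set $F=(p,-gD)$, with a gain $g>0$ to be chosen.

For $A=\Upsilon$ we have $\tau=0$. Then $T_\Upsilon F$ is the restriction to $\mathbb{S}$ of the linear field
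\[
\dot x=\Upsilon p,\qquad \dot p=-g(p+\Upsilon^{-1}x),\qquad \dot\xi=-g\xi.
\]
This field is Hurwitz, because $\ddot x+g\dot x+gx=0$. Its Lyapunov equation gives $P_\Upsilon$ and (P1).

For (P2), assume $Ap=\Upsilon p$, so that $\phi_\tau^A(w)=\phi_\tau^\Upsilon(w)$. We claim that $D=0$ implies $\Upsilon p=-x$. There are three cases.
\begin{itemize}
\item If $|x|\le2\eta$, then $D\ne0$ by \eqref{eq:close} and by \eqref{eq:coer} applied to $\Upsilon$.
\item If $\dist(A,\U)\le\rho$, then $D=\phi_\tau^A(w+(A^{-1}x,0))$. By \eqref{eq:coer}, $D=0$ gives $Ap=-x$.
\item In the remaining case $\tau=1$ and $D=(Ap+x,\xi)$.
\end{itemize}
This proves the claim. Hence $|D|\ge d$ for some $d>0$, independent of $g$, on the compact set
\[
\{(s,A,\Upsilon):\ Ap=\Upsilon p,\ |x|\ge\eta,\ x^T\Upsilon p\ge0\}.
\]

Suppose now that $Ap=\Upsilon p=\lambda x$ and $-gD=\lambda w$, with $\lambda\ge0$. If $|x|\le\eta$, then $\tau=0$, and \eqref{eq:close} gives $|D-w|<|w|$. Thus $w^TD>0$, a contradiction. If $|x|\ge\eta$, then $\lambda\le M/\eta$, so $d\le|D|\le M/(\eta g)$. Choosing $g>M/(\eta d)$ excludes this case too.
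\end{proof}

\subsection{A homogeneous estimator}

\begin{lem}\label{lem:lip}
There is a globally Lipschitz conic map $\mathcal{F}$ such that the controller $(u,\dot\zeta)=\mathcal{F}(x,\zeta)$ makes the origin $(x,\zeta)=0$ globally exponentially stable for every plant $\dot x=\Upsilon u$ with $\Upsilon\in\U$.
\end{lem}

\begin{proof}
Take $F$ from Lemma \ref{lem:field}, and put $b=1+\max|F|$ and $\mu=3Mb+2$. Let $\sat_c$ be the radial projection onto the ball of radius $c$, and let $\chi(A)=\min\{1,4-\|A\|/M\}$. We use controller states $w\in\R^{m+n}$ and $\Theta\in\R^{m\times m}$, and a parameter $\epsilon\in(0,1)$. Write
\[
z=(x,w),\qquad s=\frac{z}{|z|},\qquad A=\sat_{4M}\frac{\Theta}{|z|},\qquad
a=F_1(s,A)+\epsilon\,\omega(s/\epsilon^6),
\]
and consider
\begin{equation}
\begin{split}
u&=|z|\,a,\qquad \dot w=|z|\,F_2(s,A),\\
\dot\Theta&=-\mu\Theta+\epsilon^{-4}\chi(A)\,|z|\Bigl(\sat_{Mb}\frac{y}{|z|}-Aa\Bigr)a^T.
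\end{split}\label{eq:est}
\end{equation}
Terms with the factor $|z|$ are set to zero at $z=0$. Each of them is $|z|$ times a bounded Lipschitz function of $s$ and of the two saturated ratios. These three arguments have local Lipschitz constants of order $1/|z|$. Hence the right-hand sides are conic and globally Lipschitz in $(z,\Theta,y)$.

We first take $y=\dot x=\Upsilon u$. This measurement is removed in Step 3.

\emph{Step 1: large estimation errors.}
We have $|\dot z|\le Mb|z|$. If $z(0)=0$, then $z\equiv0$ and $\dot\Theta=-\mu\Theta$. Otherwise $z$ never vanishes, and we define $E=\Theta/|z|-\Upsilon$. The saturation of $y/|z|$ is inactive, and $A=\Theta/|z|$ wherever $\chi(A)\ne0$. Therefore
\begin{equation}
\dot E=-\mu_1(E+\Upsilon)-\epsilon^{-4}\chi(A)\,Eaa^T,\qquad
\mu_1=\mu+\tfrac{d}{dt}\ln|z|\in[2Mb+2,\,4Mb+2]. \label{eq:E}
\end{equation}
If $\|E\|\ge2M$, then $\tr\bigl(E^T(E+\Upsilon)\bigr)\ge\|E\|^2/2$. The last term of \eqref{eq:E} never increases $\|E\|$, so
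\[
\tfrac{d}{dt}\ln\|E\|\le-Mb-1,\qquad \tfrac{d}{dt}\ln\bigl(|z|\,\|E\|\bigr)\le-1.
\]
In this region $|z|\,\|E\|$ is comparable with $|z|+\|\Theta\|$, so the state decays exponentially. Moreover, the region $\|E\|\le2M$ is forward invariant. There we have $A=\Upsilon+E$, $\chi(A)=1$ and $\|\Theta\|\le3M|z|$. It remains to prove that $z$ decays exponentially in that region.

\emph{Step 2: bounded estimation errors.}
For $(s,A,\Upsilon)\in\mathbb{S}\times\mathcal{A}\times\U$, with $E=A-\Upsilon$ and $F=F(s,A)$, define the continuous functions
\[
\psi=\frac{s^TP_\Upsilon T_\Upsilon F}{s^TP_\Upsilon s},\qquad
\nu=(I-ss^T)T_\Upsilon F,
\]
\[
J=\max\Bigl\{|EF_1|,\ \min_{\vartheta}\,\sd\bigl[\tau\mapsto E\omega(\vartheta+\tau\nu)\bigr]\Bigr\}.
\]
Here $\sd$ is the distance to the constant functions in $L^2([0,1];\R^m)$, whose norm we denote by $\|\cdot\|_2$. By periodicity the minimum is taken over a compact torus.

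Suppose that $J=0$. Then $EF_1=0$, and Lemma \ref{lem:dither} gives $E=0$ or $\nu=0$. If $E=0$, then $\psi<0$ by (P1). If $\nu=0$, then $T_\Upsilon F=\lambda s$ for some $\lambda$, and $\psi=\lambda<0$ by (P2). By compactness there is $\beta>0$, independent of $\epsilon$, such that at every point
\begin{equation}
\psi\le-2\beta\qquad\text{or}\qquad J\ge2\beta. \label{eq:alt}
\end{equation}

Consider the function
\[
\mathcal{L}=\tfrac12\ln\bigl(z^TP_\Upsilon z\bigr)+\tfrac{\epsilon}{2}\|E\|^2.
\]
Below, the constants in $O(\cdot)$ do not depend on $\epsilon$, on $\Upsilon$ or on the solution. By \eqref{eq:est} and \eqref{eq:E},
\begin{equation}
\dot{\mathcal{L}}=\psi-\epsilon^{-3}|Ea|^2+O(\epsilon). \label{eq:L}
\end{equation}

Take a time window $t=t_0+\epsilon^6\tau$, $\tau\in[0,1]$, and mark values at $t_0$ by the superscript $0$. Since $\dot s=O(1)$ and $\dot E=O(\epsilon^{-4})$, the quantities $s$, $E$, $F$, $\psi$ and $\nu$ change by $O(\epsilon^2)$ on the window. Thus $\dot s=\nu^0+O(\epsilon)$. With $\vartheta^0=s^0/\epsilon^6$ this gives
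\[
s/\epsilon^6=\vartheta^0+\tau\nu^0+O(\epsilon),
\]
and consequently
\[
Ea=E^0F_1^0+\epsilon\,E^0\omega(\vartheta^0+\tau\nu^0)+O(\epsilon^2).
\]
We obtain the two bounds
\[
\|Ea\|_2\ge|E^0F_1^0|-O(\epsilon),\qquad
\|Ea\|_2\ge\epsilon\,\sd\bigl[E^0\omega(\vartheta^0+\tau\nu^0)\bigr]-O(\epsilon^2).
\]
Since $\epsilon<1$, they imply $\|Ea\|_2\ge\epsilon J^0-O(\epsilon^2)$.

Averaging \eqref{eq:L} over the window gives
\[
\frac{\mathcal{L}(t_0+\epsilon^6)-\mathcal{L}(t_0)}{\epsilon^6}=\psi^0-\epsilon^{-3}\|Ea\|_2^2+O(\epsilon).
\]
In the first case of \eqref{eq:alt} this is at most $-2\beta+O(\epsilon)$. In the second case, for small $\epsilon$, it is at most $O(1)-\beta^2/\epsilon$. Fix $\epsilon$ so small that both bounds are at most $-\beta$. The difference $\mathcal{L}-\ln|z|$ is bounded, and $|\dot z|\le Mb|z|$ within each window. So $|z|$ decays exponentially, with a uniform overshoot bound. Together with Step 1, this proves global exponential stability of $Z=(z,\Theta)=0$.

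\emph{Step 3: removal of the velocity measurement.}
Add a filter $\dot x_f=k_f(x-x_f)$, and use $y=k_f(x-x_f)$ in \eqref{eq:est}. The control $u=u(Z)$ is Lipschitz and does not depend on $y$. The error $e=y-\Upsilon u(Z)$ therefore satisfies $\dot e=-k_fe-\Upsilon\frac{d}{dt}u(Z)$ almost everywhere. Also, $\dot Z$ differs from the field of Steps 1 and 2 by at most a constant times $|e|$.

On each piece of $\U$, let $V$ be a Lyapunov function of degree $2$ for that field, given by Lemma \ref{lem:conv}. Then
\[
\tfrac{d}{dt}\bigl(V+\tfrac12|e|^2\bigr)\le-c_1|Z|^2+c_2|Z||e|+(c_2-k_f)|e|^2,
\]
with $c_1,c_2>0$ independent of $k_f$. For large $k_f$ the right-hand side is negative definite on all pieces. The lemma follows with $\zeta=(w,\Theta,x_f)$.
\end{proof}

\subsection{Integral action: proof of Theorem \ref{thm:main}(b)}

Let $q=\frac{1+l}{1-l}$, and take $\mathcal{F}$ from Lemma \ref{lem:lip}. The controller is $u=v$, with
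\begin{equation}
\begin{split}
\dot y_r&=-2\sg{x}{q}-\sg{y_r}{1+l},\\
(\dot v,\dot\zeta)&=k_1|\hat X|^{l}\,\mathcal{F}(\hat X),\qquad \hat X=(\hat y-y_r,\ \zeta),\\
\dot{\hat x}&=\hat y+\sg{k_2(x-\hat x)}{\frac1{1-l}},\qquad
\dot{\hat y}=k_2\sg{k_2(x-\hat x)}{q}.
\end{split}\label{eq:final}
\end{equation}
The first line generates a reference velocity $y_r$. The second makes the plant follow it. The third estimates $\dot x$, and for $l=-1$ it is the Super-Twisting differentiator \cite{Lev98}. The controller has the form \eqref{eq:int}. It is homogeneous of degree $l$, with weight $1-l$ for $x$ and $\hat x$, and weight $1$ for all other states.

Put $y=\dot x=\Upsilon x_I$ and $\sigma=y-y_r$, and use the linear change of coordinates
\[
X_1=(x,y_r),\qquad X_2=(\sigma,\zeta),\qquad X_3=(e_1,e_2)=\bigl(k_2(x-\hat x),\ y-\hat y\bigr).
\]
Let $\varphi=(\varphi_1,\varphi_2)=|\hat X|^lT_\Upsilon\mathcal{F}(\hat X)$, where $\hat X=X_2-(e_2,0)$. The closed loop is
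\begin{align*}
\dot X_1&=f_1(X_1)+(\sigma,0), & f_1&=\bigl(y_r,\ -2\sg{x}{q}-\sg{y_r}{1+l}\bigr),\\
\dot X_2&=k_1\varphi+(\dot\delta-\dot y_r,\ 0), &&\\
\dot X_3&=k_2f_3(X_3)+(0,\ k_1\varphi_1+\dot\delta), & f_3&=\bigl(e_2-\sg{e_1}{\frac1{1-l}},\ -\sg{e_1}{q}\bigr).
\end{align*}
For $l=-1$, the terms $f_1$, $f_3$ and $\varphi$ range over their Filippov sets.

Each of $f_1$ and $f_3$ consists of $m$ copies of a globally asymptotically stable planar system. For $l=-1$ these are the Twisting algorithm \cite{Lev93} and the unperturbed Super-Twisting algorithm \cite{MorOso12}. For $l>-1$, apply the invariance principle in each component to
\[
\tfrac{2}{1+q}|x|^{1+q}+\tfrac12y_r^2\qquad\text{and}\qquad\tfrac{1}{1+q}|e_1|^{1+q}+\tfrac12e_2^2.
\]

Lemma \ref{lem:conv} gives Lyapunov functions $V_1$ and $V_3$ of degree $3$ for $f_1$ and $f_3$. On each piece of $\U$ it also gives a function $V_2$ of degree $3$ for $T_\Upsilon\mathcal{F}$. Each $\nabla V_i$ vanishes at $X_i=0$. For $V=V_1+V_2+V_3$ we obtain
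\[
\dot V\le W_0+k_1W_1+k_2W_2+c_4V^{2/3}|\dot\delta|
\]
for some $c_4>0$, where
\begin{align*}
W_0&=\max\bigl\{\nabla V_1\cdot(f_1+(\sigma,0))-\nabla V_2\cdot(\dot y_r,0)\bigr\},\\
W_1&=\max\bigl\{\nabla V_2\cdot\varphi+\nabla V_3\cdot(0,\varphi_1)\bigr\},\\
W_2&=\max\ \nabla V_3\cdot f_3 .
\end{align*}
The maxima are taken over the Filippov sets. The functions $W_i$ are upper semicontinuous in $(X_1,X_2,X_3,\Upsilon)$, homogeneous of degree $3+l$, and independent of $k_1$ and $k_2$.

Restrict them to the compact set where $V=1$ and $\Upsilon$ lies in the given piece. There:
\begin{itemize}
\item $W_2\le0$, with equality only if $X_3=0$;
\item if $X_3=0$, then $W_1\le0$, with equality only if $X_2=0$;
\item if $X_2=X_3=0$, then $W_0<0$.
\end{itemize}
Apply Lemma \ref{lem:dom} on $\{X_3=0\}$ to choose one $k_1$ for all pieces. Apply it again on the whole set to choose one $k_2$. By homogeneity there is $c_3>0$ with
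\begin{equation}
\dot V\le-c_3V^{1+l/3}+c_4V^{2/3}|\dot\delta|. \label{eq:Vdot}
\end{equation}

For $\dot\delta=0$ this gives items 2 and 3. For $l>-1$ it gives ISS, since $1+l/3>2/3$. For $l=-1$ it gives finite-time stability whenever $C<C_0$, where $C_0$ is the smallest value of $c_3/c_4$ over the pieces. For an arbitrary $C$, choose $L>C/C_0$ and apply \eqref{eq:final} to $x/L$ and $v/L$. These variables obey \eqref{eq:plant} with perturbation $\delta/L$. This proves item 1. \hfill$\square$

\subsection{Checking the condition: proof of Proposition \ref{prop:tests}}

\emph{Item 1.} The maps $(1-\tau)Qu+\tau y$ are nonsingular on $\mathcal{R}$, so \eqref{eq:unl} holds with $n=0$. If the convex hull of $\U$ contains only regular matrices, any $Q\in\U$ satisfies the hypothesis.

\emph{Item 2.} Restricting \eqref{eq:unl} to the graph of one $\Upsilon$ gives $T_Q\simeq T_\Upsilon$. These maps then have the same degree, so $\det Q$ and $\det\Upsilon$ have the same sign. If $\det Q>0$, then $Q$ can be joined to $I$ through regular matrices.

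For the other two items, let $m\ge2$ and let all determinants be positive. In item 4 this is no restriction: the case $m=1$ follows from item 1, and $\U$ can be multiplied on the right by a reflection.

Pull back the generator of the top cohomology of the sphere in $\R^m$ by the maps $y/|y|$ and $u/|u|$. Let $o(\U)\in H^{m-1}(\Sigma;\mathbb{Z})$ be the difference of the two classes, in \v Cech cohomology. The unit sphere of $\mathcal{R}\times\R^n$ is the $n$-fold suspension of $\Sigma$. Up to normalization and homotopy, the maps in \eqref{eq:unl} with $Q=I$ are the suspensions of $u/|u|$ and $y/|y|$. By the suspension isomorphism, $o(\U)=0$ whenever $\U$ is unlinked.

We use two classical facts \cite{Hu59,Spa66}. For a compact metric space $X$, homotopy classes of maps to the circle are classified by $H^1(X;\mathbb{Z})$ (Bruschlinsky). For a finite polyhedron $X$ of dimension $m-1$, homotopy classes of maps to the $(m-1)$-sphere are classified by $H^{m-1}(X;\mathbb{Z})$ (Hopf). Hence, if $m=2$ or if $\U$ is finite, $\U$ is unlinked if and only if $o(\U)=0$.

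\emph{Item 3.} For $m=2$, $o(\U)=0$ means that $y/u:\Sigma\to\mathbb{C}\setminus\{0\}$ is null-homotopic. This is equivalent to the existence of a continuous argument.

\emph{Item 4.} Let $\Sigma_i$ be the unit sphere in the graph of $\Upsilon_i$. Then $\Sigma_i\cap\Sigma_j$ is a sphere of dimension $m-1-\mathrm{rank}(\Upsilon_i-\Upsilon_j)$, possibly empty.

Suppose first that all differences have rank at most one. If $a_1b_1^T-a_2b_2^T$ has rank at most one, then either $a_1,a_2$ or $b_1,b_2$ are linearly dependent. So the differences share a left factor or a right factor, and the determinant is affine on the convex hull of $\U$. It is therefore positive there, and item 1 applies. This covers single matrices as well.

Next consider two matrices whose difference has rank at least two. Then $H^{m-2}(\Sigma_1\cap\Sigma_2)=0$. By the Mayer--Vietoris sequence, $H^{m-1}(\Sigma)$ injects into $H^{m-1}(\Sigma_1)\oplus H^{m-1}(\Sigma_2)$. Both restrictions of $o(\U)$ vanish, so $o(\U)=0$. Thus every pair is unlinked.

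Finally consider three matrices with, say, $\mathrm{rank}(\Upsilon_2-\Upsilon_3)\ge2$. Put $X=\Sigma_1\cup\Sigma_2$ and $Y=\Sigma_1\cup\Sigma_3$. The set $X\cap Y=\Sigma_1\cup(\Sigma_2\cap\Sigma_3)$ is obtained from the $(m-1)$-sphere $\Sigma_1$ by attaching cells of dimension at most $m-3$. Its reduced cohomology in degree $m-2$ therefore vanishes. So $H^{m-1}(\Sigma)$ injects into $H^{m-1}(X)\oplus H^{m-1}(Y)$. Both restrictions of $o(\U)$ vanish by the result for pairs, and hence $o(\U)=0$. \hfill$\square$

\end{document}
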